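# HOW MUCH CAN A NEARLY SAFE FINITE-DIFFERENCE DENOISER GAIN?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a denoising filter $\varepsilon$-safe if, on every image, its mean square error exceeds that of the noisy data by at most $\varepsilon$. We ask how much such a filter can gain when it is assembled from cells that see only prescribed linear measurements, such as a few finite differences. For white Gaussian noise, unrestricted gray levels, and gain averaged over a white Gaussian image, we find the order of the best gain as $\varepsilon\downarrow0$ for every finite family of cells. Unless this gain vanishes or stays bounded away from zero, its order is $(\log^{[j]}(1/\varepsilon))^{-1/2^k}$, where $\log^{[j]}$ is the $j$-fold logarithm. The integers $j$ and $k$ are obtained by linear algebra, and every pair except $(0,0)$ occurs. The same rates hold per pixel for shift-invariant local filters that are safe on all stationary finitely dependent images.

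## 1. INTRODUCTION

In the discrete denoising problem, an image $\overline x$ in an $n$-dimensional Euclidean space $\mathcal H$ must be recovered from

$$y=\overline x+u, \tag{1}$$

where $u$ is white Gaussian noise whose known variance is normalized to $1$. Let $D_1$ and $D_2$ be the vertical and horizontal first-order differences, divided by $\sqrt2$, and set $D=(D_1,D_2)$. Combettes and Pesquet [6] apply Stein's identity to $D_1y$ and $D_2y$, with scalar test functions $\psi_i$, to build two convex confidence sets for $\overline x$. The projection of $y$ onto their intersection has the form

$$\widehat x=y-\sum_{d=1}^2D_d^\top\phi_d(D_dy),\qquad \phi_d=\sum_i\lambda_{d,i}\psi_i, \tag{2}$$

which is one step of a nonlinear diffusion [11]. Whenever both sets contain $\overline x$, this step cannot increase the error.

That protection relies on multipliers $\lambda_{d,i}$ computed from the whole image. How much of it can be kept when the nonlinearities are fixed beforehand, so that only local information is used? Does it help to let a nonlinearity see several differences at once?

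For estimators that may use all the data, the trade-off between gain and worst-case excess risk is the restricted Bayes problem of [9]; see also [1, 3, 7]. Limited translation rules [7] gain an amount of order $\sqrt\varepsilon$ in dimension one, and $y$ can be improved upon at no cost exactly when $n\geq3$ [2, 13]. Limits on communication have been studied through their effect on minimax rates, e.g., [4]. We know of no published determination of the trade-off for overlapping local estimators.

In this paper, we determine its order for every finite family of linear measurements. For shift-invariant filters, the orders include the following.

| Information used by each nonlinearity | Best gain per pixel |
|---|---|
| one difference, as in (2) | $\varepsilon^{1/2}$ |
| both components of the gradient, as in $y-D^\top\phi(Dy)$ | $1/\log(1/\varepsilon)$ |
| differences between the corrected pixel and its four neighbors | $\varepsilon^{1/2}$ |
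| differences with the $m\geq1$ preceding pixels of the row | $\varepsilon^{1/2^m}$ |
| the same and the next pixel ($m\geq2$) | $1/\log^{[m-1]}(1/\varepsilon)$ |
| the same and the next two pixels ($m\geq3$) | $1$ |

The iterated roots and logarithms arise because a cell which sees that another cell is gaining can spend that gain on a larger correction. The main task is to prove that no filter beats the best such cascade by more than a constant factor.

Section 2 introduces the filters and the integers that govern them. Matching upper and lower bounds are proved in Section 3, and the table is derived in Section 4.

## 2. FILTERS BASED ON PRESCRIBED LINEAR INFORMATION

Throughout, $P_V$ is the orthogonal projector onto a subspace $V$, and $C_b^\infty$ is the space of smooth vector fields on $\mathcal H$ whose derivatives of every order, including zero, are bounded.

An *architecture* is a finite family $(W_a,A_a)_{a\in I}$ of pairs of subspaces of $\mathcal H$, called *cells*. Cell $a$ reads $P_{W_a}y$ and writes a correction in $A_a$. The available estimates are $y-g(y)$, where the *filter* $g$ has the form

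$$g=\sum_{a\in I}g_a\circ P_{W_a},\qquad g_a\colon W_a\to A_a\ \text{ Borel}. \tag{3}$$

The gain of $g$ at $x$ is $\Gamma_g(x)=n-\mathsf E\|u-g(x+u)\|^2$, and $g$ is *$\varepsilon$-safe* if $\Gamma_g\geq-\varepsilon$ on $\mathcal H$. Fix $\tau>0$, let $Z$ be a standard Gaussian image, and set

$$G(\varepsilon)=\sup\{\mathsf E\,\Gamma_g(\tau Z)\mid g\text{ is an }\varepsilon\text{-safe filter}\}. \tag{4}$$

The class (3) is invariant under translations of the argument. Hence $G$ also bounds the gain on every random image having $\tau Z$ as an independent additive component.

We use Stein's identity in the following form.

**Lemma 1** [14] *Suppose that $\sup_x\mathsf E\|g(x+u)\|^2<+\infty$ and set $F_0(x)=\mathsf E g(x+u)$. Then $F_0\in C_b^\infty$ and*

$$\Gamma_g(x)=2\operatorname{div}F_0(x)-\mathsf E\|g(x+u)\|^2.$$

*If $g\in C_b^\infty$, then $\operatorname{div}F_0(x)=\mathsf E\operatorname{div}g(x+u)$.*

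The bounds on the derivatives follow by differentiating the Gaussian kernel and applying the Cauchy–Schwarz inequality. We also use the elementary fact that, for a smooth field $\Theta$,

$$\Theta=\Theta\circ P_V\quad\Longrightarrow\quad\operatorname{div}\Theta=\operatorname{div}(P_V\Theta). \tag{5}$$

The *flats* of the architecture are $\{0\}$, $\mathcal H$, and all intersections of the subspaces $W_a$. For a flat $V$, put

$$A(V)=\sum_{a:\,V\subset W_a}A_a,\qquad B(V)=P_VA(V),\qquad r(V)=\dim B(V).$$

Thus $B(V)$ consists of the directions of $V$ that can be corrected by cells which see all of $V$. The *rank* of the architecture is $r=\max_Vr(V)$. Note that

$$V\subset W\quad\Longrightarrow\quad P_VB(W)\subset B(V). \tag{6}$$

A *chain* is a sequence of flats $\{0\}=V_0\subset V_1\subset\dots\subset V_m$ such that

$$B(V_i)\cap V_{i-1}^\perp\neq\{0\}\qquad(1\leq i\leq m). \tag{7}$$

The inclusions are then strict, so $m\leq n$.

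Suppose that $r\leq2$. The *type* of a chain is $(j,k)$, where $j$ is the number of its flats of rank two and $k$ is the number of flats after the last of these. If $j=0$, then $k=m$. The type of the architecture is the lexicographically largest type of a chain. With $\log^{[0]}t=t$, define

$$\rho_{j,k}=\big(\log^{[j]}(1/\varepsilon)\big)^{-1/2^k}.$$

For small $\varepsilon$, the numbers $\rho_{j,k}$ with $j+k\leq n$ increase in lexicographic order, and

$$\rho_{0,0}=\varepsilon,\qquad\sqrt{\rho_{j,k}}=\rho_{j,k+1},\qquad\frac1{\log(1/\rho_{j,k})}=2^k\rho_{j+1,0}. \tag{8}$$

For a flat $W$, let $\rho(W)$ be the largest $\rho_{j,k}$ over the types of chains contained in $W$, including the trivial chain. If $r(W)\geq1$, let

$$\beta(W)=\max\{\rho(V)\mid V\subset W\text{ is a flat},\ B(W)\cap V^\perp\neq\{0\}\}\geq\varepsilon.$$

Any chain in such a $V$ can be extended by $W$. Therefore (8) yields

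$$\beta(W)\leq\rho(W)^2\ \text{ if }r(W)=1,\qquad\frac1{\log(1/\beta(W))}\leq2^n\rho(W)\ \text{ if }r(W)=2. \tag{9}$$

## 3. ASYMPTOTIC ANALYSIS

Positive constants $c$ and $C$ may change from line to line. They depend only on the architecture and on $\tau$, as do the constants implied by $\asymp$ and the meaning of "small $\varepsilon$".

We first replace safety by a differential inequality, following the information inequality method of [8, 13]. For $F\in C_b^\infty$, write $H_F=2\operatorname{div}F+\varepsilon$ and $\Delta_hF=F(\cdot+h)-F$. Let $\mathcal K$ be the set of $F\in C_b^\infty$ such that

a) $H_F\geq\|F\|^2$;

b) $2H_F(x)\leq e^{1/(2\tau^2)}\big(H_F(x+v)+H_F(x-v)\big)$ whenever $\|v\|\leq1$;

c) for all $J\subset I$ and $h_a\in W_a^\perp$, the field $\big(\prod_{a\in J}\Delta_{h_a}\big)F$ takes its values in $\sum_{a\notin J}A_a$.

This set is convex and translation invariant. Put $\mathcal K(V)=\{F\in\mathcal K\mid F=F\circ P_V\}$.

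**Lemma 2** *Let $g$ be an $\varepsilon$-safe filter and set $F(x)=\mathsf EF_0(x+\tau Z)$. Then $F\in\mathcal K$ and $\mathsf E\,\Gamma_g(\tau Z)\leq2\operatorname{div}F(0)$.*

*Proof.* Safety gives $\mathsf E\|g(x+u)\|^2\leq(\sqrt n+\sqrt{n+\varepsilon})^2$. By Lemma 1 and Jensen's inequality,

$$-\varepsilon\leq\Gamma_g\leq2\operatorname{div}F_0-\|F_0\|^2.$$

Averaging gives a) and the last assertion. Next, $H_F$ is the convolution of $H_{F_0}\geq0$ with the density $\varphi$ of $\tau Z$, and $\varphi(z+v)+\varphi(z-v)\geq2e^{-\|v\|^2/(2\tau^2)}\varphi(z)$. This proves b). Finally, $\Delta_{h_a}$ annihilates the term $a$ of (3). Hence $g$ satisfies c), and so does its convolution $F$. $\square$

The individual terms of (3) may be huge and cancel each other. The next lemma replaces them by terms controlled by elements of $\mathcal K$. Combining difference operators with averaging is a familiar device for decomposing a function into periodic ones [10]; here it also preserves a). A *signed sum* is a linear combination with coefficients in $\{-1,0,1\}$.

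**Lemma 3** *Let $W$ be a flat and $F\in\mathcal K(W)$. There are $\nu\leq C$ triples $(V_i,F_i,\Theta_i)$, with $V_i$ a flat and $F_i\in\mathcal K(V_i)$, such that*

i) *$(V_1,F_1)=(W,F)$, and $V_i\subsetneq W$ for $i>1$;*

ii) *$\Theta_i$ takes its values in $A(V_i)$ and is a signed sum of fields $F_{i'}$ with $V_{i'}\subset V_i$;*

iii) *each $F_i$ is a signed sum of the fields $\Theta_{i'}$.*

*Proof.* Fix a free ultrafilter on $\mathbb N$. For $\Phi\in C_b^\infty$, let $M_a\Phi$ be the limit, along this ultrafilter, of the averages of $\Phi(\cdot+h)$ over $\{h\in W_a^\perp\mid\|h\|\leq N\}$. By the Arzelà–Ascoli theorem, the limit exists locally uniformly with all derivatives. The operator $M_a$ is linear and commutes with translations, and $M_a\Phi$ is invariant under $W_a^\perp$. Conditions a)–c) pass to averages and to these limits. Thus $M_a$ maps $\mathcal K(V)$ into $\mathcal K(V\cap W_a)$.

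Enumerate $\{a\mid W\not\subset W_a\}$ as $a_1,\dots,a_s$ and set

$$\Theta_1=(\mathrm{Id}-M_{a_1})\cdots(\mathrm{Id}-M_{a_s})F.$$

This is an iterated limit of averages of $(-1)^s\Delta_{h_1}\cdots\Delta_{h_s}F$, with $h_l\in W_{a_l}^\perp$. By c), its values lie in $A(W)$. Expanding the product writes $\Theta_1-F$ as a signed sum of $2^s-1$ fields, each belonging to $\mathcal K(V)$ for some flat $V\subsetneq W$.

Repeat the construction for each of these fields and its flat. Since the dimensions decrease, we obtain a tree of depth at most $n$ with branching at most $2^{|I|}$. Its nodes satisfy i) and ii), and iii) follows by induction from the leaves. $\square$

**Lemma 4** *Suppose that $r\leq2$ and that $\varepsilon$ is small. For every flat $W$, every $F\in\mathcal K(W)$, and every $x\in\mathcal H$,*

$$H_F(x)\leq C\rho(W). \tag{10}$$

*If $r(W)=2$, then, for every unit vector $e\in B(W)$, we also have*

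$$\int_{|t|\leq1/\rho(W)}H_F(x+te)\,dt\leq C\rho(W). \tag{11}$$

*Proof.* We prove both assertions by induction on $\dim W$. Apply Lemma 3 and set $H=\sum_iH_{F_i}\geq H_F$. By iii), ii), and a),

$$H=\nu\varepsilon+2\sum_ic_i\operatorname{div}\Theta_i,\qquad|c_i|\leq\nu,\qquad\|\Theta_i\|^2\leq\nu H. \tag{12}$$

Since $2|\operatorname{div}F_{i'}|\leq H_{F_{i'}}+\varepsilon$, we also have

$$|\operatorname{div}\Theta_i|\leq\sum_{i':\,V_{i'}\subset V_i}(H_{F_{i'}}+\varepsilon). \tag{13}$$

All the fields in this sum belong to $\mathcal K(V_i)$. For $i>1$, the induction hypothesis thus gives $|\operatorname{div}\Theta_i|\leq C\rho(V_i)$.

If $r(W)=0$, then $\operatorname{div}\Theta_1=0$ by (5), and (10) follows from (12). This covers the initial case $W=\{0\}$.

Now let $r(W)\geq1$, and write $B=B(W)$, $\beta=\beta(W)$, and $\rho=\rho(W)$. By (6), each index $i$ is of one of three kinds.

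1. $B\cap V_i^\perp\neq\{0\}$. Then $i>1$ and $|\operatorname{div}\Theta_i|\leq C\beta$.
2. $P_{V_i}$ maps $B$ bijectively onto $B(V_i)$. Let $R_i$ be the inverse map. By (5), $\Theta_i$ has the same divergence as the $B$-valued field $R_iP_{V_i}\Theta_i$. The index $1$ is of this kind.
3. $P_{V_i}$ maps $B$ injectively onto a proper subspace of $B(V_i)$. This forces $r(W)=1$ and $r(V_i)=2$.

There are finitely many pairs of flats, so $\|R_i\|\leq C$. Hence (12) provides a smooth $B$-valued field $\theta$ such that

$$H\leq\operatorname{div}\theta+C\beta+Cf,\qquad\|\theta\|^2\leq CH,$$

where $f$ is the sum of $|\operatorname{div}\Theta_i|$ over the indices of the third kind.

Let $w$ be a compactly supported Lipschitz function on $B$. Multiply by $w^2$ and integrate by parts on $x+B$, which is legitimate because $\theta$ is tangent to this affine space. Using $2|w|\,\|\nabla w\|\,\|\theta\|\leq Hw^2/2+C\|\nabla w\|^2$, we obtain

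$$\int_BH(x+v)w(v)^2\,dv\leq C\int_B\Big(\|\nabla w(v)\|^2+\big(\beta+f(x+v)\big)w(v)^2\Big)dv. \tag{14}$$

*Case $r(W)=2$.* Here $f=0$. Take $w=1$ for $\|v\|\leq\beta^{-1/8}$, $w=0$ for $\|v\|\geq\beta^{-1/4}$, and $w$ affine in $\log\|v\|$ in between. Then (14) and (9) give

$$\int_{v\in B,\ \|v\|\leq\beta^{-1/8}}H_F(x+v)\,dv\leq C\Big(\frac1{\log(1/\beta)}+\sqrt\beta\Big)\leq C\rho. \tag{15}$$

Averaging b) over the unit disk of $B$ yields (10). Next, let $e'\in B$ be a unit vector orthogonal to $e$. Averaging b) over the segment $[-e',e']$ bounds the left side of (11) by $C$ times the integral of $H_F(x+\cdot)$ over

$$\{te+se'\mid|t|\leq1/\rho,\ |s|\leq1\}.$$

By (9), $1/\rho\leq2^n\log(1/\beta)$. For small $\varepsilon$, this rectangle therefore lies in the disk of (15), which proves (11).

*Case $r(W)=1$.* Write $B=\mathbb Rb$ with $\|b\|=1$, and take $w(tb)=(1-\rho|t|)_+$. Since $\beta\leq\rho^2$, the terms of (14) not involving $f$ contribute at most $C\rho$.

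For an index of the third kind, $P_{V_i}b$ belongs to $B(V_i)$ and has norm in $[c,1]$. The functions in (13) take the same values at $x+tb$ and at $x+tP_{V_i}b$. As $1/\rho\leq1/\rho(V_i)$, assertion (11) for $V_i$ gives

$$\int_{|t|\leq1/\rho}|\operatorname{div}\Theta_i(x+tb)|\,dt\leq C\big(\rho(V_i)+\varepsilon/\rho\big)\leq C\rho,$$

where we used $\varepsilon\leq\beta\leq\rho^2$. Thus $\int_{-1}^1H_F(x+tb)\,dt\leq C\rho$, and b) yields (10). $\square$

We turn to the construction of filters. Put $Qg=2\operatorname{div}g-n\|g\|^2$ and $T(V,\delta)=\{y\mid\|P_Vy\|\leq\delta\}$. The next lemma converts an allowance on one such tube into a larger gain on a smaller tube. Its constants may also depend on $\delta$.

**Lemma 5** *Let $V\subset W$ be flats with $B(W)\cap V^\perp\neq\{0\}$ and $r(W)\leq2$, and let $0<\delta\leq1$. Set $\omega(\beta)=\sqrt\beta$ if $r(W)=1$, and $\omega(\beta)=1/\log(1/\beta)$ if $r(W)=2$. For every small $\beta>0$, there is a filter $g\in C_b^\infty$, using only cells with $W\subset W_a$, such that*

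$$Qg\geq c\,\omega(\beta)\,1_{T(W,\delta/4)}-\beta\,1_{T(V,\delta)}. \tag{16}$$

*Proof.* Let $B=B(W)$. Choose a linear map $R\colon B\to A(W)$ with $P_WR=\mathrm{Id}$, and put $\kappa=n\|R\|^2$. Write $P_Wy=v+z$, where $v\in B$ and $z\perp B$. Let $\chi$ be a smooth $[0,1]$-valued function, equal to $1$ for $\|z\|\leq\delta/4$ and to $0$ for $\|z\|\geq\delta/2$. Given a field $\theta$ on $B$, set

$$g(y)=\chi(z)R\theta(v).$$

This field depends only on $P_Wy$ and takes its values in $A(W)$, so it is a filter using the stated cells. By (5),

$$Qg\geq\chi\,\big(2\operatorname{div}\theta-\kappa\|\theta\|^2\big). \tag{17}$$

If $r(W)=1$, take $\theta(v)=\sqrt{\beta/\kappa}\,\tanh v$. Since $B\perp V$, we have $\|P_Vy\|\leq\|z\|$, and (16) follows.

If $r(W)=2$, choose orthonormal coordinates $v=(s,t)$ whose first axis is orthogonal to $V$. Then $\|P_Vy\|\leq|t|+\|z\|$. For large $\ell$, define

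$$U(s,t)=\frac12\log\frac{s^2+(|t|+\ell)^2}{s^2+t^2}.$$

We have $0\leq U\leq\log(1+\ell/\|v\|)$ and, in the sense of distributions,

$$-\operatorname{div}\nabla U=2\pi\,\mathrm{Dirac}_{(0,0)}-\frac{2\ell}{s^2+\ell^2}\,ds\otimes\mathrm{Dirac}_0(dt).$$

Let $\eta$ be a smooth probability density supported in $\{\|v\|\leq\delta/2\}$ and positive on $\{\|v\|\leq\delta/4\}$. Set $w=1+\eta*U$, so that $1\leq w\leq C\log\ell$. With the logarithmic substitution $\theta=-(2/\kappa)\nabla\log w$ of [14],

$$2\operatorname{div}\theta-\kappa\|\theta\|^2=-\frac4\kappa\,\frac{\operatorname{div}\nabla w}{w}\geq\frac{c\,\eta}{\log\ell}-\frac{C_0}{\ell}\,1_{\{|t|\leq\delta/2\}},$$

where $C_0$ does not depend on $\ell$. Take $\ell=C_0/\beta$ and apply (17). $\square$

**Theorem 6** *Consider any architecture, and let $r$ be its rank.*

i) *If $r=0$, then $G=0$.*

ii) *If $r\in\{1,2\}$ and the type is $(j,k)$, then, as $\varepsilon\downarrow0$,*

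$$G(\varepsilon)\asymp\big(\log^{[j]}(1/\varepsilon)\big)^{-1/2^k}.$$

iii) *If $r\geq3$, then some filter has a strictly positive gain on every image. In particular, $G(0)>0$.*

*Every type $(j,k)\neq(0,0)$ occurs.*

*Proof.* i) In Lemma 3, every $\Theta_i$ is divergence free by (5), and hence so is $F$. Lemma 2 gives $G\leq0$, and $g=0$ gives equality.

ii) The upper bound follows from Lemmas 2 and 4 with $W=\mathcal H$. For the lower bound, take a chain $(V_i)_{0\leq i\leq m}$ of type $(j,k)$. Since $r\geq1$, we have $m\geq1$. Starting from $\beta_0=\varepsilon$, apply Lemma 5 to $V_{i-1}\subset V_i$ with $\delta=4^{1-i}$ and $\beta=\beta_{i-1}$. This produces a filter $g^{(i)}$ and a number $\beta_i=c\,\omega(\beta_{i-1})$. By (8), $\beta_m\asymp\rho_{j,k}$.

Set $g=\sum_ig^{(i)}$. Since $m\leq n$ and $T(V_0,1)=\mathcal H$, the inequalities (16) telescope to

$$2\operatorname{div}g-\|g\|^2\geq\sum_iQg^{(i)}\geq\beta_m1_{T(V_m,4^{-m})}-\varepsilon. \tag{18}$$

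By Lemma 1, $g$ is $\varepsilon$-safe and $\mathsf E\,\Gamma_g(\tau Z)\geq c\rho_{j,k}-\varepsilon$. It remains to note that $\varepsilon=o(\rho_{j,k})$.

iii) Choose $W$ with $r(W)\geq3$, and define $R$ and $v$ as in Lemma 5. Adapting Stein's estimator [13], set $g(y)=\lambda Rv/(1+\|v\|^2)$ with $\lambda=\|R\|^{-2}$. By (5),

$$2\operatorname{div}g-\|g\|^2\geq\frac{\lambda\,(2r(W)-5)}{1+\|v\|^2}>0.$$

Finally, let $\mathcal H$ be the orthogonal sum of $j$ planes followed by $k$ lines, denoted by $A_1,\dots,A_{j+k}$, and put $W_a=A_1\oplus\dots\oplus A_a$. Then $B(W_a)=A_a$, so the type is $(j,k)$. $\square$

The Gaussian test image has little influence on the rate. In case ii), for every fixed $\overline x$, the supremum of $\Gamma_g(\overline x)$ over $\varepsilon$-safe filters is $\rho_{j,k}^{1+o(1)}$. The lower bound follows from (18). For the upper bound, $H_{F_0}$ is nonnegative and dominates $\Gamma_g$, and (10) bounds its integral over each unit ball by $C\rho_{j,k}$. Its derivatives of every order are bounded uniformly in $g$ and $\varepsilon\leq1$. The Gagliardo–Nirenberg inequality then gives $H_{F_0}\leq C_\alpha\rho_{j,k}^\alpha$ for every $\alpha\in\left]0,1\right[$.

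The constants in Theorem 6 depend on the size of the image. We now remove this dependence for shift-invariant filters, using the image model of [6].

**Assumption 7**

i) *The cells are all the translates over $\mathbb Z^d$ of finitely many pairs $(W_a,A_a)$ of spaces of images supported in $\{0,\dots,s\}^d$. All translates of a cell use the same function $g_a$.*

ii) *The image $X$ is independent of the noise, stationary, of finite variance, and $K$-dependent for some finite $K$.*

Superscripts denote pixels. The gain per pixel is $\gamma_g(X)=1-\mathsf E|u^0-g(X+u)^0|^2$. Let $G_\infty(\varepsilon)$ be the supremum of $\gamma_g(\tau Z)$ over the filters such that $\gamma_g(X)\geq-\varepsilon$ for every $X$ as in ii). No common bound is placed on $K$ or on the gray levels.

**Theorem 8** *Under Assumption 7, fix $N>2s$ and compute the rank and type of the architecture wrapped on the torus $(\mathbb Z/N\mathbb Z)^d$. Then assertions i)–iii) of Theorem 6 hold with $G_\infty$ and $\gamma_g$ in place of $G$ and $\Gamma_g$.*

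*Proof.* The value $g(y)^0$ depends only on the pixels in $\Lambda=\{-s,\dots,s\}^d$, and $\Lambda$ embeds in the torus.

Let $g$ satisfy the constraint defining $G_\infty(\varepsilon)$, let $\widetilde g$ be its wrapped version, and let $x$ be an $N$-periodic image. Attach to each pixel $q$ a uniform label in $[0,1]$ and a uniform element $\zeta_q$ of the torus, all independent. Let $q(p)$ be the pixel with the largest label in the cube of radius $K$ around $p$, and set

$$X^p=x^{p+\zeta_{q(p)}}.$$

This field is bounded, stationary, and $2K$-dependent. With a probability $\pi_K\to1$, the map $q(\cdot)$ is constant on $\Lambda$. Conditionally on this event, $X|_\Lambda$ is the restriction of a uniform translate of $x$. Since the squared error is nonnegative,

$$\pi_KN^{-d}\,\mathsf E\|u-\widetilde g(x+u)\|^2\leq1+\varepsilon.$$

Letting $K\to+\infty$ shows that $\widetilde g$ is $N^d\varepsilon$-safe. Moreover, $\gamma_g(\tau Z)=N^{-d}\mathsf E\,\Gamma_{\widetilde g}(\tau Z)$. Hence $G_\infty(\varepsilon)\leq N^{-d}G(N^d\varepsilon)$, which gives the upper bounds.

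Conversely, let $g^*$ be a filter constructed on the torus in Theorem 6.ii) or iii). All its cells read a common nonzero flat, so their supports share a pixel, which we may take to be $0$. They therefore lie in $\Lambda$, and $g^*$ can be regarded as a filter on $\mathbb Z^d$. As in cycle spinning [5], let $g$ be the sum of all spatial translates of $g^*$, divided by $|\Lambda|$. It satisfies Assumption 7.i), and $g(y)^0$ is an average of $|\Lambda|$ terms. Jensen's inequality and stationarity give

$$\gamma_g(X)\geq|\Lambda|^{-1}\mathsf E\,\Gamma_{g^*}(X|_\Lambda)$$

for every $X$. This proves safety, the lower bound in ii), and iii). $\square$

## 4. FINITE-DIFFERENCE EXAMPLES

We apply Theorem 8 on a large torus. For a set $S$ of pixels, let $\mathcal Z(S)$ be the space of images supported in $S$ whose values sum to zero. Reading $P_{\mathcal Z(S)}y$ amounts to reading the differences of $y$ within $S$.

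**Diffusion steps.** In (2), with arbitrary fixed $\phi_d$, the cells are $W=A=\mathcal Z(S)$ for adjacent pairs $S$. These lines meet trivially, so the type is $(0,1)$. For $y-D^\top\phi(Dy)$ with $\phi\colon\mathbb R^2\to\mathbb R^2$, the sets $S$ are L-shaped triples, two of which share at most one pixel. The type is then $(1,0)$. In other words, a small gain $\gamma$ costs a worst-case excess of order $\gamma^2$ in the first scheme, and between $e^{-C/\gamma}$ and $e^{-c/\gamma}$ in the second.

**Window filters.** Let $\Omega\ni0$ be finite, and let the correction at pixel $p$ be any function of the differences within $p+\Omega$. The flats other than $\{0\}$ and $\mathcal H$ are the spaces $\mathcal Z(S)$, where $S$ is an intersection of windows and $|S|\geq2$. Put

$$S^*=\{p\in S\mid S\subset p+\Omega\}.$$

Then $B(\mathcal Z(S))$ is the projection of the space of images supported in $S^*$, and $r(\mathcal Z(S))=\min\{|S^*|,|S|-1\}$. For two such sets $S'\subsetneq S$, condition (7) asks for an image supported in $S^*$ that is constant on $S'$ but not on $S$. It fails exactly when $S^*\subsetneq S'$.

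For the four-neighbor window, the sets of positive rank are the adjacent pairs and the crosses, and all have rank one. Every adjacent pair in a cross contains its center, so no chain has two steps. The type is $(0,1)$. For the $3\times3$ window, a $2\times2$ block has rank three.

Now let $\Omega=\{-m,\dots,l\}$ lie along a row. The sets $S$ are the intervals $[a,b]$ with $1\leq b-a\leq m+l$, and $S^*=S\cap[b-l,a+m]$.

- If $l=0$, all these sets have rank one, and $[0,1]\subset\dots\subset[0,m]$ gives a longest chain. The type is $(0,m)$.
- If $l=1$ and $m\geq2$, the rank is two for $2\leq b-a\leq m$ and one otherwise. The same chain has $m-1$ flats of rank two, which is the maximum. A chain attaining this maximum includes an interval with $b-a=m$. It cannot continue to a full window $S$, because $S^*$ is a single pixel lying in both such subintervals of $S$. The type is $(m-1,0)$.
- If $l=2$ and $m\geq3$, the interval $[0,3]$ has rank three.

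This establishes the table of Section 1. The rates describe the limit $\varepsilon\downarrow0$ for a fixed window, and their constants have not been optimized. For the scheme (2), explicit constants are available.

**Proposition 9** *Let $\phi_1$ and $\phi_2$ in (2) be fixed Borel functions of polynomial growth, and suppose that $\gamma_g(X)\geq-\varepsilon$ for every $X$ in Assumption 7.ii). Then*

$$\gamma_g(\tau Z)\leq\frac2\tau\sqrt{\frac\varepsilon\pi}.$$

*The choice $\phi_1=\phi_2=\sqrt{\varepsilon/8}\,\tanh(\cdot/a)$ satisfies this constraint for every $a>0$, and*

$$\liminf_{a\downarrow0}\gamma_g(\tau Z)\geq\frac2{\sqrt{1+\tau^2}}\sqrt{\frac\varepsilon\pi}-\varepsilon.$$

*Proof.* Let $\xi$ be a standard normal variable and set $h(t)=\frac12\sum_d\mathsf E\big(\phi_d(t+\xi)-\phi_d(-t+\xi)\big)$. By the proof of Theorem 8, the constraint extends to the gain per pixel on periodic images.

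On the checkerboard with values $\pm t/\sqrt2$, the mean correction at each pixel is $\pm\sqrt2\,h(t)$, and the linear part of the gain per pixel is $2h'(t)$. Therefore $h'\geq h^2-\varepsilon/2$ on $\mathbb R$. This forces $|h|\leq\sqrt{\varepsilon/2}$, since otherwise $h$ would blow up at a finite point. It follows that

$$\gamma_g(\tau Z)\leq2\,\mathsf Eh'(\tau\xi)=\frac2\tau\,\mathsf E\big(\xi h(\tau\xi)\big)\leq\frac2\tau\sqrt{\frac\varepsilon\pi}.$$

For the stated choice, $|g(y)^0|^2\leq\varepsilon$ and $\phi_d'\geq0$, so Stein's identity gives the constraint. It also gives $\gamma_g(\tau Z)\geq4\,\mathsf E\phi_1'(\sqrt{1+\tau^2}\,\xi)-\varepsilon$, and we let $a\downarrow0$. $\square$

Thus, for small $\varepsilon$, the hyperbolic tangent used in the experiment of [6] attains, to first order, at least the fraction $\tau/\sqrt{1+\tau^2}$ of the best gain in this class.
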